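# When Skipping Updates Makes the Critic Diverge: Event-Driven Direct Heuristic Dynamic Programming with a Fixed Actor and Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-driven direct heuristic dynamic programming (dHDP) learns only when the state has moved by a given fraction of its norm, in order to protect learned weights from noise. We ask whether this selection of updates can itself cause drift. Fix the actor and a relative threshold in $(0,1)$. Take any nonlinear plant with at least two states, isotropic Gaussian process noise and a bounded long-run fourth moment. Suppose that sampling is fast, the critic is a wide tanh network with Gaussian hidden weights, and the control enters the critic at a small scale. We prove that, for most draws of the hidden weights and every small constant learning rate, the critic weights almost surely grow exponentially from almost every initial value. Under the same moment condition, the time-driven critic converges in distribution. The cause is geometric: the step that fires the trigger points toward the origin on average. We also compute the exact worst-case weight amplification of every event schedule, and show that changing one stored scalar removes the divergence without adding events.

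## I. Introduction

By drift we mean the motion of learned weights that noise sustains after a controller has been learned. Drift has been reported in applications of dHDP, the online actor-critic method of Si and Wang [2]. To suppress it, Zhao, Si and Sun [1] proposed to update the networks only when a relative-threshold trigger of the type in [3] fires. They gave a Lyapunov argument for uniform ultimate boundedness (UUB) without noise, and a simulation in which the trigger reduces the weight variation caused by noise.

Boundedness of time-driven dHDP was studied in [4], [5], and event-driven adaptive critics were analyzed in, among others, [6]–[8]. These are deterministic Lyapunov analyses. Under noise, however, a trigger also selects the training data. Whether the transition from $x(k-1)$ to $x(k)$ is used depends on the noise in that very transition.

Temporal difference (TD) learning is known to diverge under unsuitable sampling [9], [10]. Fairbank and Alonso [11] extended such examples to adaptive critics, and Antrobius and Zhang [12] to differential TD learning. Osinenko *et al.* [13] gave a counterexample to a stabilizing actor-critic scheme. These works construct particular systems on which learning fails. We know of no earlier result in which a standard event trigger destabilizes an otherwise stable critic throughout a class of plants.

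It is therefore natural to ask whether the rule that was introduced to stop drift can create it. Our contributions are as follows.

- For a fixed actor, we prove exponential divergence for every rapidly sampled plant with at least two states, isotropic Gaussian noise and a bounded long-run fourth moment. The critic must be wide and must see the control at a small scale. Unlike [9]–[13], neither the plant nor the features are chosen adversarially, and reducing the learning rate does not help (Theorem 1).
- In place of sufficient conditions, we give the exact worst-case amplification of the weights over bounded feature sequences, for every event schedule. It is exponential in the number of times that learning is restarted (Theorem 2).
- We give a modified critic whose weights are bounded in terms of the accumulated cost under any trigger, even while the actor learns. For a fixed actor and a closed loop with bounded long-run fourth moment, both it and the time-driven critic converge in distribution (Theorem 3).

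Several ingredients have precedents. Our analysis of the triggering step follows the half-space and renewal approach used for overshoots by Gobet and Menozzi [14]. Our energy function is a reweighting of terms in the Lyapunov candidates of [1], [4], and TD learning on arbitrary sequences was studied by Schapire and Warmuth [15]. Accumulating the cost between updates is familiar from semi-Markov TD learning [16].

## II. Problem Formulation

Consider the system
$$x(k+1)=f(x(k),u(k))+\varepsilon\xi(k+1),\tag{1}$$
where $x\in\mathbb R^m$, $u\in\mathbb R^n$, $f$ is continuous, $\varepsilon>0$, and the $\xi(k)$ are independent $\mathcal N(0,I_m)$ vectors. The event instants are $\delta_0=0$ and
$$\delta_{j+1}=\min\{k>\delta_j:\ \|x(k)-x(\delta_j)\|>\sigma\|x(k)\|\}.\tag{2}$$
For $\delta_j\le k<\delta_{j+1}$, the held state is $a(k)=x(\delta_j)$ and the control is $u(k)=\pi(a(k))$.

The actor $\pi$ is fixed and continuous. Then (2) is the violation of criterion (25) of [1], with $\sigma^2$ proportional to the parameter $\beta$ used there. The value $\sigma=0$ gives time-driven learning. A tanh actor is bounded, Lipschitz and zero at the origin, so we choose the units of $u$ such that
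$$\|\pi(x)\|\le\min\{1,\|x\|\}.$$

The critic has fixed hidden weights $\tau_1,\dots,\tau_N\in\mathbb R^{m+n}$ and features
$$\phi(z)=\big(\tanh(\tau_i^Tz)\big)_{i\le N},\qquad z(k)=(x(k),\mu u(k)).$$
We write $\phi(k)=\phi(z(k))$. The number $\mu\ge0$ is the scale at which the control is fed to the critic, and $\mu=0$ gives a critic that sees only the state. The cost $r(k)$ is a nonnegative quadratic form in $(x(k),u(k))$.

Let $\mathcal E=\{\delta_1,\delta_2,\dots\}$. With learning rate $l>0$, the output weights obey
$$\begin{aligned}e(k)&=\omega(k)^T\phi(k)-y(k-1)+r(k-1),\\ \omega(k+1)&=\omega(k)-l\,\phi(k)\,e(k)\,\mathbf 1\{k\in\mathcal E\},\end{aligned}\tag{3}$$
where the stored critic output is
$$y(k)=\omega(k)^T\phi(k)\quad\text{for all }k\ge0.\tag{4}$$

**Remark 1:** Equations (3)–(4) are (10), (13) and (14) of [1], in which the TD error uses the critic at $x(k-1)$. The block diagram in [1] can also be read as feeding the critic only held states. Theorem 1 makes no claim about that variant.

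**Assumption 1:** For every $x(0)$, almost surely $\limsup_{K\to\infty} K^{-1}\sum_{k<K}\|x(k)\|^4\le B$.

**Assumption 2:** For all $x$ and $a$, $\|f(x,\pi(a))-x\|\le B\varepsilon^2(1+\|x\|)$.

Assumption 1 says that the closed loop is stable. Assumption 2 describes a noisy continuous-time plant discretized with period $\varepsilon^2$, so small $\varepsilon$ means fast sampling.

## III. Main Results

Define
$$\theta=\varepsilon+N^{-1/2}+\frac{\mu(\mu+N^{-1/2})}{\varepsilon}.$$
For small $\varepsilon$ and large $N$, this quantity is small if $\mu\le\varepsilon$. It is also small if $\mu\ll\sqrt\varepsilon$ and $N\ge1/\varepsilon$.

**Theorem 1:** Let $m\ge2$, $0<\sigma<1$ and $0<p<1$. Draw the $\tau_i$ independently from $\mathcal N(0,s^2I)$, $s>0$. There are constants $\theta_0,c,C>0$, depending only on $(m,n,\sigma,B,s,p)$, such that with probability at least $1-p$ the hidden weights have the following property.

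Let Assumptions 1–2 hold, $\theta\le\theta_0$ and $0<l\le1/(6N)$. Then for every $x(0)$, almost surely, the critic (3)–(4) satisfies:

1. For Lebesgue-almost every $\omega(0)$,
$$\liminf_{k\to\infty}\frac1k\log\|\omega(k)\|\ge c\,l\,\varepsilon^3.$$
2. If also $\mu\le\varepsilon$, then for every $\omega(0)$,
$$\limsup_{k\to\infty}\frac1k\log\|\omega(k)\|\le C\,N\,l\,\varepsilon^3.$$

We will show that the updates expand volume in weight space. Below, $c$ and $C$ may change from line to line, and subscripts indicate further dependence. We take $\theta\le1$, so that $\varepsilon,\mu\le1$.

Between events the state stays in
$$\mathcal B(a)=\{x:\|x-a\|\le\sigma\|x\|\}.$$
This is the ball with center $a/(1-\sigma^2)$ and radius $\sigma\|a\|/(1-\sigma^2)$. Its points satisfy
$$\|a\|/2\le\|x\|\le\|a\|/(1-\sigma).\tag{5}$$
Let $\nu(x)$ denote its outward unit normal, and put $\hat a=a/\|a\|$.

**Lemma 1:** Let $g\ge0$ be nonincreasing on $[0,\infty)$, and let $G(t)=\int_0^tg$. For $a\ne0$ and $x\in\partial\mathcal B(a)$,
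$$-\sigma g(\|x\|)\,x^T\nu(x)+G(\|x\|)-G(\|a\|)\ \ge\ g(\|x\|)\big(\|x\|-\hat a^Tx\big).\tag{6}$$

*Proof:* On the boundary, $(1-\sigma^2)\|x\|^2=2a^Tx-\|a\|^2$ and $\nu(x)=((1-\sigma^2)x-a)/(\sigma\|a\|)$. Hence
$$\sigma x^T\nu(x)=\hat a^Tx-\|a\|.\tag{7}$$
Concavity gives $G(\|x\|)-G(\|a\|)\ge g(\|x\|)(\|x\|-\|a\|)$. Combining the two proves (6). ∎

The right side of (6) is nonnegative, and the $G$ terms telescope over successive events. This is why the sign of the bias does not depend on the plant.

The next two lemmas relate the normal to the step that fires the trigger. They concern a process
$$X_i=X_{i-1}+b_i+h\xi_i,$$
where $b_i$ is determined by the past and $\xi_i\sim\mathcal N(0,I_m)$ is independent of the past.

**Lemma 2:** Suppose $\|b_i\|\le h$. Let $X_0$ lie in a closed ball or half-space whose exit time $T$ is almost surely finite. Then $\mathbb E\|\xi_T\|^2\le C$, with $C$ depending only on $m$.

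*Proof:* Let $V_j$ count the times $i<T$ at which $X_i$ is within $jh$ of the boundary. At such a time, let $\nu$ be the outward normal at a nearest boundary point. If the next $j$ noise vectors satisfy $\nu^T\xi>2$, the process exits within $j$ steps. This has probability $p_0^j$, where $p_0=\mathbb P(\mathcal N(0,1)>2)$. Applying this at every $j$th visit gives $\mathbb EV_j\le jp_0^{-j}$.

An exit step with $\|\xi_T\|<j$ starts within $(j+1)h$ of the boundary. Therefore
$$\mathbb P(j-1\le\|\xi_T\|<j)\le(j+1)\,p_0^{-j-1}\,\mathbb P(\|\xi_1\|\ge j-1).$$
Multiply by $j^2$ and sum. The Gaussian tail makes the series converge. ∎

**Lemma 3:** Let $m\ge2$, $X_0=a$, $\|a\|=1$ and $\|b_i\|\le Ah^2$, with $A>0$ fixed. Let $T$ be the exit time from $\mathcal B(a)$, and let $\bar X$ be the point of $\mathcal B(a)$ nearest to $X_T$. As $h\to0$,
$$\mathbb E\big[H(\bar X)^T\big(\xi_T-\sqrt2\,\nu(\bar X)\big)\big]\to0,\tag{8}$$
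uniformly over the drifts and over 1-Lipschitz maps $H$ with $H(0)=0$. Also, for $h$ below a threshold depending only on $(m,\sigma,A)$,
$$\mathbb E\big[\|\bar X\|-a^T\bar X\big]\ge c_A>0.\tag{9}$$

*Proof:* First consider a scalar standard Gaussian random walk started at zero. Let $\kappa(b)$ be the mean of the step by which it first exceeds $b\ge0$. For $b=0$, denote this step by $Z$, the height reached by $I$, and the passage time by $T_+$. Then $0<I\le Z$. By Lemma 2, $\kappa$ is bounded and $\mathbb EZ^2<\infty$. Moreover,
$$\kappa(b)=\mathbb E[Z;I>b]+\mathbb E[\kappa(b-I);I\le b].$$
The first term is monotone and integrable in $b$, and $I$ has a density. The key renewal theorem [17, XI.1] gives $\kappa(b)\to\mathbb E[ZI]/\mathbb EI$ as $b\to\infty$.

For standard normal $\zeta$ we have $\mathbb E[\zeta(t+\zeta)^+]=\mathbb P(t+\zeta>0)$. Applying this at each step on $\{T_+\ge i\}$ gives $\mathbb E[ZI]=\sum_i\mathbb P(T_+=i)=1$. The mean ladder height of a symmetric continuous walk of unit variance is $1/\sqrt2$ [17, XVIII.5]. Thus $\kappa(b)\to\sqrt2$.

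Now fix $M\ge2$. Let $T_0$ be the exit time from the ball concentric with $\mathcal B(a)$ whose radius is smaller by $2Mh$. This ball contains $a$ for small $h$. Let $\mathcal A$ be the event that $X_{T_0}$ lies in $\mathcal B(a)$ at distance $bh$ from the boundary, with $b\in[M,2M]$. Lemma 2 gives $\mathbb P(\mathcal A^c)\le C/M^2$. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $C/M$ in absolute value to (8).

On $\mathcal A$, let $X^*$ be the boundary point nearest to $X_{T_0}$, put $\nu^*=\nu(X^*)$, and define
$$T^*=\min\{i>T_0:\ \nu^{*T}(\xi_{T_0+1}+\dots+\xi_i)>b\}.$$
The tangential noise is independent of the normal noise. Hence the conditional mean of $\xi_{T^*}$ at time $T_0$ is $\kappa(b)\nu^*$.

For $T_0<i\le T_0+t$, the signed distance of $X_i$ from the sphere, divided by $h$, equals
$$-b+\nu^{*T}(\xi_{T_0+1}+\dots+\xi_i)+O_A\Big(h\Big(t+\sum_{j=1}^t\|\xi_{T_0+j}\|\Big)^2\Big).$$
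The normal sums have densities bounded by one. Also, the conditional probability of $T^*-T_0>t$ tends to zero as $t\to\infty$, uniformly in $b\le2M$. So, as $h\to0$, we have $\mathbb P(\mathcal A,\,T\ne T^*)\to0$ and $\bar X-X^*\to0$ in probability on $\mathcal A$, uniformly over the drifts.

By Lemma 2 and Cauchy–Schwarz, we may replace $(\bar X,\xi_T)$ by $(X^*,\xi_{T^*})$ on $\mathcal A$ at a cost $o(1)$. The absolute value of the expectation in (8) is therefore at most
$$C/M+C\sup_{b\ge M}|\kappa(b)-\sqrt2|+o(1).$$
Letting $M\to\infty$ proves (8).

For (9), choose a unit vector $a^\perp$ orthogonal to $a$. On $\partial\mathcal B(a)$, the function $\|x\|-a^Tx$ vanishes only at $a/(1\pm\sigma)$. So for some $\gamma=\gamma(\sigma)>0$, it is at least $\gamma$ at all boundary points within $3\gamma$ of the line $a+\mathbb Ra^\perp$.

Realize $h(\xi_1+\dots+\xi_i)$ as a Brownian motion at time $ih^2$, and put $t_0=\gamma/A$. With probability $p_1>0$, independent of $h$, this motion stays within $\gamma$ of $\mathbb Ra^\perp$ on $[0,t_0]$ and has norm greater than $\gamma+\operatorname{diam}\mathcal B(a)$ throughout $[t_0/2,t_0]$. The accumulated drift up to $t_0$ is at most $\gamma$. On this event, for $h^2\le t_0/2$, the exit occurs within $2\gamma$ of the line. Lemma 2 gives $\mathbb P(\|X_T-\bar X\|>\gamma)\to0$, so (9) holds with $c_A=\gamma p_1/2$. ∎

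The *frequency* of a property will mean the upper limit of the fraction of instants $k<K$ at which it holds. Put $\rho(a)=\min\{1,\|a\|\}$.

**Lemma 4:** Let $m\ge2$ and let Assumptions 1–2 hold.

1. Almost surely, the frequency of $\|a(k)\|>R$ is at most $16B/R^4$. For $t\ge\varepsilon$, the frequency of $\|a(k)\|\le t$ is at most $Ct^{4/3}$.
2. The length $T$ of an inter-event interval that starts at $a$ satisfies $\varepsilon^2\mathbb ET\ge c(\rho(a)+\varepsilon)^2$. If $\|a\|\le R$, then $\varepsilon^2\mathbb ET\le C_R(\|a\|+\varepsilon)^2$ and $\mathbb ET^2\le C_{R,\varepsilon}$.

*Proof:* 1) The first bound follows from (5) and Assumption 1. By (5), it suffices for the second to bound the frequency $F(t)$ of $\|x(k)\|\le t$, for $t$ below a small constant.

Put $i_0=\lceil t/\varepsilon^2\rceil$, so that $t\le i_0\varepsilon^2\le2t$, and put $\Sigma_i=\varepsilon\sum_{j=1}^i\xi(k+j)$. By Doob's inequality, $\max_{i\le i_0}\|\Sigma_i\|\le t^{1/3}$ except with probability $Ct^2$. Suppose this bound holds and $\|x(k+i_0)\|\le t$. Then $M=\max_{0\le i\le i_0}\|x(k+i)\|$ satisfies
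$$M\le t+2t^{1/3}+2Bt(1+M).$$
Hence $\|x(k)\|\le M\le3t^{1/3}$ and $\|x(k)+\Sigma_{i_0}\|\le Ct$. Given the past at time $k$, the last inequality has probability at most $Ct^{m/2}\le Ct$.

The martingale strong law, applied in each residue class modulo $i_0$, gives
$$F(t)\le Ct^2+Ct\,F(3t^{1/3}).$$
Since $F\le1$, this yields $F(t)\le Ct$. Substituting back yields $F(t)\le Ct^{4/3}$.

2) The set $\mathcal B(a)$ contains the ball of radius $\sigma\|a\|/2$ about $a$. Take $i=\lfloor c\rho(a)^2/\varepsilon^2\rfloor$ with $c$ small. The drift accumulated up to time $\min\{i,T\}$ is at most $\sigma\|a\|/4$. By Kolmogorov's inequality, the first $i$ noise sums obey the same bound with probability at least $1/2$. On that event $T\ge i+1$, which proves the lower bound.

For the upper bounds, take $i=\lceil(1+\|a\|/\varepsilon)^2\rceil$. The diameter of $\mathcal B(a)$ plus the drift of $i$ steps inside it is at most $C_R\varepsilon\sqrt i$. The noise sum of a block of $i$ steps exceeds this with probability at least $c_R$. Thus $T/i$ has a geometric tail. ∎

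*Proof of Theorem 1:* We proceed in five steps.

*Step 1: The hidden layer.* Let $q(t)=\tanh(t)\tanh'(t)/t$, with $q(0)=1$. This function is even, positive, integrable and decreasing in $|t|$. Define
$$\Gamma_N(z)=\frac1N\sum_iq(\tau_i^Tz)\,\tau_i\tau_i^Tz.$$
By rotation invariance, its mean is
$$\Gamma(z)=g(\|z\|)z,\qquad g(t)=\mathbb E[\zeta^2q(t\zeta)],\quad\zeta\sim\mathcal N(0,s^2).$$
The function $g$ is positive, nonincreasing, bounded and integrable. Hence $G(t)=\int_0^tg$ is bounded and Lipschitz. So is $\Gamma$, because $tq(t)$ and its derivative are bounded. We also write $\Gamma(x)=g(\|x\|)x$ for $x\in\mathbb R^m$.

Half-spaces $\mathcal H$ form a Vapnik–Chervonenkis class. By the maximal inequality for such classes [18, Theorems 2.6.7 and 2.14.1], the empirical means of $\tau\mathbf 1_{\mathcal H}(\tau)$ and $\tau\tau^T\mathbf 1_{\mathcal H}(\tau)$ have expected maximal deviation, over all $\mathcal H$, at most $CN^{-1/2}$. Both $q(t)$ and $tq(t)$ have the form $\int\mathbf 1\{t>b\}\varphi(b)\,db$ with $\varphi$ integrable. By Markov's inequality, with probability at least $1-p$,
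$$\frac1N\sum_i\|\tau_i\|^2\le C,\qquad \|\Gamma_N(z)-\Gamma(z)\|\le\frac{C\min\{1,\|z\|\}}{\sqrt N}\ \text{ for all }z.\tag{10}$$
Fix such hidden weights. Then $\psi=\phi/\sqrt N$ is $C$-Lipschitz, vanishes at zero and has norm at most one.

*Step 2: Volume in weight space.* Put $\ell=Nl\le1/6$, $d(k)=\psi(k)-\psi(k-1)$ and $\chi(k)=\mathbf 1\{k-1\in\mathcal E\}$. We claim that for $k\in\mathcal E$,
$$e(k)/\sqrt N=v(k)^T\omega(k)+\tilde r(k),\qquad\|v(k)\|\le3,\tag{11}$$
where $v$ and $\tilde r$ do not depend on $\omega(0)$.

Indeed, (3)–(4) give
$$e(k)=\sqrt N\,d(k)^T\omega(k)+r(k-1)-\chi(k)\,\ell\,\|\psi(k-1)\|^2e(k-1).$$
If $\chi(k)=1$ and (11) holds at $k-1$, then
$$v(k-1)^T\omega(k)+\tilde r(k-1)=\big[1-\ell v(k-1)^T\psi(k-1)\big]e(k-1)/\sqrt N.$$
The bracket is at least $1/2$. Hence (11) holds at $k$ with
$$v(k)=d(k)-\alpha(k)v(k-1),\qquad\tilde r(k)=\frac{r(k-1)}{\sqrt N}-\alpha(k)\tilde r(k-1),$$
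where $0\le\alpha(k)\le\chi(k)/3$. Since $\|d(k)\|\le2$, the bound $\|v(k)\|\le3$ is preserved.

Consequently $\omega(K)$ is an affine function of $\omega(0)$. Its linear part $\Pi(K)$ is the ordered product of the matrices $I-\ell\psi(k)v(k)^T$ over $k\in\mathcal E$, $k<K$. All sums in this step have the same range. Minkowski's inequality gives $\sum\|v\|^2\le\frac94\sum\|d\|^2$, and therefore
$$\sum\|\psi\|\,\|v-d\|\le\tfrac16\sum\chi\|\psi\|^2+\tfrac38\sum\|d\|^2.$$

Put $W=\|d\|^2+\chi\|\psi\|^2$. We have $\det(I-\ell\psi v^T)=1-\ell v^T\psi$, and $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$. Thus
$$\log\det\Pi(K)\ge\ell\sum\big(-\psi^Td-W\big),\tag{12}$$
$$\sum\|\psi\|\,\|v\|\le\sum\big(\|\psi\|\,\|d\|+W\big).\tag{13}$$

*Step 3: One inter-event interval.* In this step, expectations are conditional on the past at $\delta_{j-1}$. Write
$$a=x(\delta_{j-1}),\quad k=\delta_j,\quad T=k-\delta_{j-1},\quad x'=x(k),\quad\Delta=x(k)-x(k-1),$$
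and $\rho=\rho(a)$. Define
$$Y_j=-\psi(k)^Td(k)-W(k)+\frac{\sqrt2\,\varepsilon}{\sigma}\big[G(\|x'\|)-G(\|a\|)\big],$$
$$U_j=\|\psi(k)\|\,\|d(k)\|+W(k).$$
Both are bounded in absolute value by $C$.

Let $c_1=(1-\sigma)/(2B)$, and suppose $\|a\|\le c_1/\varepsilon$ and $B\varepsilon\le1/2$. The drift per step in $\mathcal B(a)$ is then at most $\varepsilon$, so Lemma 2 gives $\mathbb E\|\Delta\|^2\le C\varepsilon^2$.

Put $D=\|\Delta\|+\mu\rho$. By (5), $\|x'\|\le C\|a\|+\|\Delta\|$. Hence
$$\mu\|\pi(x')\|+\|z(k)-z(k-1)\|\le CD,\qquad\min\{1,\|z(k)\|\}\le C(\rho+\|\Delta\|).$$
If $\chi(k)=1$, then $a=x(k-1)$, and (2) gives $\|x'\|\le\|\Delta\|/\sigma$. So in all cases $W(k)\le CD^2$ and $U_j\le C(\rho D+D^2)$.

Taylor expansion of each feature at $z(k)$, followed by (10) and the Lipschitz bound on $\Gamma$, gives
$$\begin{aligned}\psi(k)^Td(k)&=\Gamma_N(z(k))^T\big(z(k)-z(k-1)\big)+O(D^2)\\&=\Gamma(x')^T\Delta+O\big(D^2+N^{-1/2}\rho D\big).\end{aligned}$$
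By the definition of $\theta$, it follows that
$$\mathbb EY_j\ge\mathbb E\Big[-\Gamma(x')^T\Delta+\frac{\sqrt2\,\varepsilon}{\sigma}\big(G(\|x'\|)-G(\|a\|)\big)\Big]-C\varepsilon(\varepsilon+\theta\rho).\tag{14}$$

Since $\Gamma$ and $G$ are bounded, Lipschitz and zero at the origin, (14) and Lemma 4 give
$$\mathbb EY_j\ge-C\varepsilon(\rho+\varepsilon)\ge-\frac{C\varepsilon^3}{\rho+\varepsilon}\,\mathbb ET.\tag{15}$$
If $\mu\le\varepsilon$, we have in the same way
$$\mathbb EU_j\le\frac{C\varepsilon^3}{\rho+\varepsilon}\,\mathbb ET.\tag{16}$$

Now suppose that $L\varepsilon\le\|a\|\le R\le c_1/\varepsilon$, with $L\ge1$. Let $\bar x$ be the point of $\mathcal B(a)$ nearest to $x'$. We have $\|x'-\bar x\|\le\|\Delta\|$ and $\Delta=\varepsilon\xi(k)+O_R(\varepsilon^2)$. So replacing $x'$ by $\bar x$ and $\Delta$ by $\varepsilon\xi(k)$ in (14) costs $O_R(\varepsilon^2)$.

The rescaled process $x/\|a\|$, with its drift set to zero after the exit, satisfies Lemma 3 with $h=\varepsilon/\|a\|\le1/L$ and $A=C_R$. Apply (8) to a constant multiple of $H(x)=\Gamma(\|a\|x)/\|a\|$, and then apply (6). The result is
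$$\mathbb EY_j\ge\frac{\sqrt2\,\varepsilon}{\sigma}\,\mathbb E\big[g(\|\bar x\|)(\|\bar x\|-\hat a^T\bar x)\big]-\varepsilon\|a\|\big(\eta_R(L)+C\theta\big),$$
where $\eta_R(L)\to0$ as $L\to\infty$.

By (5) and (9), the first term is at least $c_R\varepsilon\|a\|$. Lemma 4 gives $\varepsilon^2\mathbb ET\le C_R\|a\|$. Thus for each $R$ there are $L_R,\theta_R,c_R>0$ such that
$$\mathbb EY_j\ge c_R\,\varepsilon^3\,\mathbb ET\qquad\text{if }\theta\le\theta_R\text{ and }L_R\varepsilon\le\|a\|\le R.\tag{17}$$

*Step 4: Summation.* The $Y_j$ are bounded. For fixed $\varepsilon$, the interval lengths have bounded conditional second moments on $\{\|a\|\le c_1/\varepsilon\}$. By the martingale strong law, the conditional means in (15)–(17) may therefore be replaced by the variables themselves in sums over $j\le J$. Almost surely the error is $o(J)$, and hence $o(\delta_J)$.

Choose $R_0\ge1$ with $16B/R_0^4\le1/4$. Let $R\ge R_0$ and $L=\max\{L_{R_0},L_R\}$. Classify the intervals by their held state, and use Lemma 4 for the frequencies.

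| Held state | Estimate | Lower bound on the long-run contribution per step |
|---|---|---|
| $\lVert a\rVert<L\varepsilon$ | (15) | $-C\varepsilon^2(L\varepsilon)^{4/3}$ |
| $L\varepsilon\le\lVert a\rVert\le R_0$ | (17) for $R_0$ | $c_{R_0}\varepsilon^3\big(\tfrac34-C(L\varepsilon)^{4/3}\big)$ |
| $R_0<\lVert a\rVert\le R$ | (17) for $R$ | $0$ |
| $R<\lVert a\rVert\le c_1/\varepsilon$ | (15) | $-C\varepsilon^3R^{-4}$ |
| $\lVert a\rVert>c_1/\varepsilon$ | $Y_j\ge-C$ | $-C\varepsilon^4$ |

The constants $C$ and $c_{R_0}$ do not depend on $R$ or $L$. First choose $R$ large, which fixes $L$, and then choose $\theta_0$ small. We obtain
$$\liminf_{J\to\infty}\frac1{\delta_J}\sum_{j\le J}Y_j\ge\tfrac12c_{R_0}\varepsilon^3.\tag{18}$$

*Step 5: Growth of the weights.* Given $K$, take the first $J$ with $\delta_J\ge K$. The $G$ terms telescope, and $G$ and $Y_J$ are bounded. So (12) and (18) show that, almost surely,
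$$\det\Pi(K)\ge\exp(2cNl\varepsilon^3K)\quad\text{for all large }K.$$
For such a noise path, the initial weights with $\|\omega(K)\|\le\exp(cl\varepsilon^3K)$ form a set of Lebesgue measure at most $2^N\exp(-cNl\varepsilon^3K)$. These measures are summable in $K$. The Borel–Cantelli lemma proves part 1.

For part 2, split the range $\varepsilon\le\|a\|\le1$ into dyadic shells. Lemma 4 shows that the long-run average of $1/(\rho(a(k))+\varepsilon)$ is at most $C$. Summing (16) as in Step 4 gives $\sum_{\delta_j<K}U_j\le C\varepsilon^3K+o(K)$.

Assumption 1 implies $\tilde r(k)=O(k)$. Hence (11) and (13) give
$$\|\omega(K)\|\le O(K^2)\exp\Big(\ell\sum_{\delta_j<K}U_j\Big),$$
which proves part 2. ∎

**Remark 2:** Since $\sum_{k<K}\|\omega(k+1)-\omega(k)\|^2\ge\|\omega(K)-\omega(0)\|^2/K$, the accumulated variation used in [1] to measure drift also grows exponentially. The UUB theorem of [1] concerns noise-free plants, so Theorem 1 is not a counterexample to it. Theorem 1 shows that the intended protection against noise can fail.

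The next result measures the damage that any pattern of skipped updates can do. It rests on an identity. At an event, $e(k)=y(k)-[y(k-1)-r(k-1)]$, and expanding the squares in (3) gives
$$\|\omega(k+1)\|^2+l\,y(k)^2=\|\omega(k)\|^2+l\,[y(k-1)-r(k-1)]^2-l\big(1-l\|\phi(k)\|^2\big)e(k)^2.\tag{19}$$

**Theorem 2:** Let $N\ge2$, $r\equiv0$, $\omega(0)\ne0$ and $\ell=l\phi_m^2<1$. Prescribe any set of events in $\{1,\dots,K-1\}$, and let $t_1,\dots,t_J$ be the lengths of its maximal runs of consecutive instants. Then, for (3)–(4),
$$\max\frac{\|\omega(K)\|^2}{\|\omega(0)\|^2}=\prod_{j=1}^J\Big(1+\frac{\ell\,t_j}{t_j+1-\ell}\Big),\tag{20}$$
where the maximum is over all vector sequences with $\|\phi(k)\|\le\phi_m$.

*Proof:* Consider a run of length $t$ that changes $\omega$ to $\omega'$. Let $y_0$ be the output just before the run, and let $y_1,\dots,y_t$ be the outputs during it. Then $|y_0|\le\phi_m\|\omega\|$. Summing (19) gives
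$$\|\omega'\|^2\le\|\omega\|^2+l\Big[y_0^2-y_t^2-(1-\ell)\sum_{i=1}^t(y_i-y_{i-1})^2\Big].$$
By Cauchy–Schwarz,
$$y_0^2\le\Big(1+\frac t{1-\ell}\Big)\Big[y_t^2+(1-\ell)\sum_{i=1}^t(y_i-y_{i-1})^2\Big].$$
Together these bound $\|\omega'\|^2/\|\omega\|^2$ by the factor in (20).

For equality, take the feature just before the run to be $\phi_m\omega/\|\omega\|$. During the run, choose features of norm $\phi_m$ such that
$$y_i=y_0\Big(1-\frac{i}{t+1-\ell}\Big).$$
These outputs are positive and the TD errors are negative, so the weight norm increases at each step. Thus $y_i$ never exceeds $\phi_m$ times the current weight norm, and the required feature exists because $N\ge2$. Each run is preceded by its own instant without an update, so the construction can be repeated for every run. ∎

**Remark 3:** Each factor in (20) lies between $(1-\ell/2)^{-1}$ and $1+\ell$. The worst-case amplification therefore stays bounded if and only if learning is restarted finitely often.

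By (19), an update with zero cost never adds energy. Energy enters between events, when (4) overwrites the stored output. This suggests replacing (4) by
$$y(k)=\begin{cases}\omega(k)^T\phi(k),&k\in\mathcal E\cup\{0\},\\ y(k-1)-r(k-1),&\text{otherwise}.\end{cases}\tag{21}$$
No network is evaluated between events. When every instant is an event, (21) coincides with (4), so the next theorem includes time-driven dHDP.

**Theorem 3:** Let the critic follow (3) and (21), with arbitrary hidden weights, any $\mu\ge0$, and $0<l\le1/N$.

1. For arbitrary sequences of states, controls and events, including those produced by a learning actor,
$$\|\omega(K+1)\|\le\sqrt2\,\|\omega(0)\|+\sqrt l\sum_{k<K}r(k).$$
2. For the closed loop (1)–(2) with a fixed actor, $0\le\sigma<1$ and Assumption 1, $\omega(k)$ converges in distribution from every initial condition.

*Proof:* 1) Put $S(k)=(\omega(k+1),\sqrt l\,y(k))$. The recursion reads
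$$S(k)=M(k)\big[S(k-1)-(0,\sqrt l\,r(k-1))\big],\tag{22}$$
where $M(k)=I$ between events. Since $l\|\phi(k)\|^2<1$, identity (19) gives $\|M(k)\|\le1$ at events. Also $\|S(0)\|\le\sqrt2\|\omega(0)\|$. The triangle inequality proves the bound.

2) Consider the Markov chain $(x(k),a(k))$. From any bounded set, the noise can move $x$ to a distant region and then into any prescribed bounded open set, with an event at both steps. Hence, for each $i\ge2$, the $i$-step kernel dominates a positive multiple of the law of $(x,x)$, with $x$ uniform in the unit ball, uniformly on bounded sets. So the chain is irreducible and aperiodic, and bounded sets are small.

By Assumption 1 and (5), some bounded set is almost surely visited a positive fraction of the time. The chain is therefore positive Harris recurrent and converges in total variation [19]. It can thus be coupled with a stationary ergodic copy so that the two eventually coincide [20]. For that copy, the ergodic theorem gives $\mathbb E\,r(k)<\infty$.

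Let $\mathcal S$ be the span of the vectors $\phi(x,\mu\pi(x))$, $x\in\mathbb R^m$. The component of $\omega$ orthogonal to $\mathcal S$ never changes and never affects $y$, so we restrict (22) to $\mathcal S\times\mathbb R$. Since $\phi(0)=0$, the vectors $(\phi(x,\mu\pi(x)),-1)$ span this space. By continuity and the two-step construction above, a fixed finite number of steps contains, with positive probability, events whose vectors $(\phi(k),-1)$ span it.

By (19), an event preserves the norm of $(\omega,\sqrt l\,y)$ only if $\omega^T\phi(k)=y$, and it then leaves that vector unchanged. A product of matrices $M(k)$ that contains a spanning set of events therefore has norm less than one. As all products have norm at most one, the top Lyapunov exponent of the stationary sequence $M(k)$ is negative.

An affine recursion with stationary ergodic coefficients, finite logarithmic moments and negative top exponent has a stationary solution [21, Theorem 1.1]. Its difference from any other solution is multiplied by the matrix products, and so tends to zero almost surely. Applying this after the coupling time proves part 2. ∎

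## IV. An Illustrative Example

The following illustrations are analytical. Consider
$$x(k+1)=x(k)+\varepsilon^2\left(\begin{bmatrix}-0.04&0.99\\-8.87&-1\end{bmatrix}x(k)+\begin{bmatrix}0\\10\end{bmatrix}u(k)\right)+\varepsilon\xi(k+1).$$
At $\varepsilon=0.1$, its noise-free part is the example of [1]. The matrix is Hurwitz and the control is bounded. For small $\varepsilon$, the state is thus a stable Gaussian autoregression plus a bounded term. Assumptions 1–2 then hold with $B$ independent of $\varepsilon$, $\sigma$ and the actor.

Fix $\sigma\in(0,1)$. Take $\varepsilon$ small, $N$ large, $\mu\le\varepsilon$ and $l\le1/(6N)$. For most draws of the hidden layer, the same network behaves as follows.

| Critic | Behavior of the weights |
|---|---|
| Time-driven | Converge in distribution |
| Event-driven with (4) | Grow exponentially from almost every initial value |
| Event-driven with (21), same events | Converge in distribution |

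The constant $\theta_0$ is not explicit, and we do not claim that the simulation parameters of [1] lie in the range of Theorem 1.

Identity (7) also explains why a stable plant gives an unstable critic. The quantity $\hat a^Tx-\|a\|$ is the displacement since the last event in the direction of the held state. By optional stopping, the noise contributes nothing to its mean, while an inward drift makes it negative. The critic is then trained on steps along which its features shrink on average, and (12) turns this into expansion of the weights.

For Theorem 2, take the values $l=0.1$ and $N=6$ of [1], with $\phi_m^2=6$. One hundred consecutive updates can multiply the weight norm by at most $1.27$. If every second update is skipped, the worst-case factor is $(10/7)^{25}$, which exceeds $7000$.

## V. Conclusion

A relative-threshold trigger biases the data from which the dHDP critic learns. With a fixed actor, fast sampling, isotropic Gaussian noise, a wide random network and a small control scale, this bias causes exponential divergence for every plant with at least two states and a bounded long-run fourth moment. The worst-case amplification is governed by restarts of learning, and the rule (21) removes the divergence at the same event instants.

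These results concern stability of the weights, not accuracy of the learned value. Whether divergence persists with a learning actor, a control scale of order one, or anisotropic noise remains open.
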